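\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{coro}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defi}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}^d}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dive}{\operatorname{div}}
\newcommand{\osc}{\operatorname{osc}}
\let\eps\varepsilon

\title{Bounded pressure and free boundary regularity for second-order
mean-field games with hard congestion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study time-dependent mean-field games with diffusion, quadratic Hamiltonian
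and a density constraint $\rho\le M$, through their entropic formulation. On the
torus, in every dimension and for arbitrary admissible initial and final
densities, we prove that, away from the two endpoints, the pressure is bounded
and the density is positive, Lipschitz in time and $C^{1,1}$ in space. This
spatial regularity is optimal. We then establish Caffarelli's alternative for
the boundary of the saturated region: at a nondegenerate point, either the
saturated set has zero density, or its boundary is locally a graph, $C^{1,\gamma}$
in space and $C^{\gamma}$ in time for every $\gamma<1$. The proofs rest on a
Li--Yau inequality for the pair of Schr\"odinger potentials and on an
oscillation estimate for their time derivatives.
\end{abstract}

\textbf{Keywords:} Mean-Field Games, density constraints, Schr\"odinger bridges,
Li--Yau inequality, obstacle problem, free boundary.

\medskip

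\textbf{MS Classification:} 35Q89, 35R35, 49N80, 49N60.

\section{Introduction}

In the theory of Lasry and Lions \cite{LL}, a crowd of noisy agents whose
density cannot exceed a threshold $M$ is described by the system
\begin{equation}\label{mfg}
\left\{\begin{array}{l}
-\partial_t u-\frac12\Delta u+\frac12|\nabla u|^2=V+f(\rho)+p,\\[2pt]
\partial_t\rho-\frac12\Delta\rho-\dive(\rho\nabla u)=0,\\[2pt]
\rho\le M,\quad p\ge0,\quad p\,(M-\rho)=0.
\end{array}\right.
\end{equation}
The pressure $p$ is the price of crossing the saturated region $\{\rho=M\}$.
Benamou, Carlier, Di Marino and Nenna \cite{BCDN} treated variational games with
this Hamiltonian as relative entropy minimization problems on path space. Their
time discretization allows for the constraint $\rho\le M$
\cite[Remark 4.4]{BCDN}, and they computed congested evolutions with the
Sinkhorn algorithm \cite[Section 5.3.3]{BCDN}. The variational formulation by
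itself says little about the objects being computed. The pressure is a Lagrange
multiplier, a priori only a measure, and the saturated region has no evident
structure.

\smallskip

This paper gives a regularity theory for \eqref{mfg} on the torus. Theorem
\ref{thm-reg} states that $p$, $\log\rho$, $\partial_t\rho$ and $D^2\rho$ are
bounded on every compact subinterval of $(0,T)$, by constants which do not
depend on the initial and final densities. When $V=f=0$, the bound on the
pressure is simply
\begin{equation}\label{sharp}
p(t,x)\le\frac{d}{2\min(t,T-t)},
\end{equation}
whatever the data and the threshold. Theorem \ref{thm-fb} describes the boundary
of the saturated region at every point where $M-\rho$ does not vanish faster
than quadratically in space. Either the saturated set has zero Lebesgue density
there, or the boundary is locally a moving $C^{1,\gamma}$ hypersurface, for all
$\gamma<1$, across which the pressure jumps. At the remaining points the
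saturated set can be arbitrary (Remark \ref{rem-ex}). Both theorems apply to
nonlocal interactions of the kind considered in \cite{BCDN}, including nonconvex
and nonsymmetric ones (Corollary \ref{coro-nl}).

\smallskip

Density constraints were introduced in mean-field games by Santambrogio
\cite{S}. For the variational model without diffusion, Cardaliaguet, M\'esz\'aros
and Santambrogio \cite{CMS} proved that the pressure is in $L^2_{\rm loc}(BV)$.
Lavenant and Santambrogio \cite{LS} proved that it is bounded and $H^1$ in space
when the Hamiltonian is quadratic. The second of these properties fails with
diffusion, because of the jump just mentioned. With diffusion, M\'esz\'aros and
Silva \cite{MS} solved the stationary problem with a measure-valued pressure and
left the dynamic case for future work. Ferreira, Gomes and Tada \cite{FGT}
obtained time-dependent weak solutions by monotonicity methods. The recent work
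of Tangpi, Wong and Zhang \cite{TWZ} gives regular multipliers when all the
marginals are prescribed and smooth, in which case there is no free boundary.
The free boundaries studied in \cite{CMP,Mu} are of another nature: they bound
the support of the density in one-dimensional first-order games. We know of no
earlier regularity result for the boundary of the saturated region in a
time-dependent mean-field game.

\smallskip

Our approach is to write $\rho=Me^{v-u}$, as the entropic formulation suggests.
The constraint becomes $u\ge v$, and \eqref{mfg} becomes a two-membrane problem
in which one membrane diffuses forward in time and the other backward. At each
time, $u-v$ solves an elliptic obstacle problem. Its right-hand side contains
$\partial_t(u+v)$, which is a term of top order, so Caffarelli's theory
\cite{C77,C98} does not apply directly. We show that this term is bounded, and
that it is continuous at nondegenerate points. Both facts come from the
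cooperative structure of the system for $(u,v)$. For soft congestion, the same
change of variables yields smooth solutions \cite{CLLP}, and the same structure
underlies Gu\'eant's monotone scheme \cite{G}. We use it to extend the inequality
of Li and Yau \cite{LY} to the pair $(u,v)$, and to prove an oscillation estimate
for $(\partial_tu,\partial_tv)$. Continuity of the time derivative is a classical
issue for scalar parabolic obstacle problems \cite{CF,ACM,PZ}, where time has a
single direction.

Our estimates are for a fixed viscosity. We do not address higher regularity of
the free boundary, nor the fine structure of its singular points.

\smallskip

Section \ref{sec-prel} fixes the setting and recalls the results we use. Section
\ref{sec-pen} constructs penalized solutions. The Li--Yau inequality and the
optimal regularity are proved in section \ref{sec-ly}. Section \ref{sec-fb} deals
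with the free boundary, and ends with nonlocal interactions and examples.

\section{Preliminaries}\label{sec-prel}

Let $\T=\R^d/\mathbb Z^d$; functions on $\T$ are identified with periodic
functions. We write $X$ for the canonical process on $C([0,T],\T)$, $R$ for the
law of Brownian motion with uniform initial distribution, $H(\cdot|R)$ for the
relative entropy, and $Q_t$ for the law of $X_t$ under $Q$. The symbols $\nabla$,
$D^2$, $\Delta$ and $\osc$ refer to the space variable. Our standing assumptions
are:
\begin{itemize}
\item $M>1$;
\item $V$ is bounded and locally Lipschitz on $(0,T)\times\T$;
\item $F\in C^2([0,M])$ is convex. We extend it to a convex $C^2$ function on
$[0,\infty)$ with bounded derivative $f:=F'$.
\end{itemize}
If $H(Q|R)<\infty$, each $Q_t$ has a density $\rho_t$, and we set
\[
\J(Q):=H(Q|R)+\int_0^T\!\!\int_{\T}\big(V\rho+F(\rho)\big).
\]
The second term is bounded, so $\J$ is strictly convex and lower semicontinuous,
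with narrowly compact sublevel sets.

\begin{defi}\label{def-opt}
A probability measure $Q$ is admissible if $H(Q|R)<\infty$ and $\rho_t\le M$ for
all $t$. It is optimal if, in addition, it minimizes $\J$ among the admissible
measures with the same marginals at times $0$ and $T$.
\end{defi}

Minimizers of the constrained problem with any terminal cost $G(\rho_T)$ are
optimal in this sense. The densities $\rho_0$ and $\rho_T$ may be discontinuous,
may vanish and may saturate the constraint.

We shall look for the marginals of an optimal measure in the form
$\rho=Me^{v-u}$, with
\begin{equation}\label{sys}
-\partial_tu-\tfrac12\Delta u+\tfrac12|\nabla u|^2
=V+f(\rho)+p
=-\partial_tv+\tfrac12\Delta v+\tfrac12|\nabla v|^2 .
\end{equation}
Set $w:=u-v=\log(M/\rho)$. The difference and the sum of these equations read
\begin{equation}\label{fp}
\partial_t\rho=\tfrac12\Delta\rho+\dive(\rho\nabla u)
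=-\tfrac12\Delta\rho+\dive(\rho\nabla v),
\end{equation}
\begin{equation}\label{slice}
\tfrac14\Delta w+p=P,\qquad
P:=-\tfrac12\partial_t(u+v)+\tfrac14\big(|\nabla u|^2+|\nabla v|^2\big)-V-f(\rho).
\end{equation}

We use freely the linear $L^q$ and Schauder estimates and the strong maximum
principle \cite{Lieb}. The space $W^{2,1}_q$ consists of the functions with two
space derivatives and one time derivative in $L^q$. We also use the usual
nondegeneracy estimate: if $W\ge0$ is continuous, $x\in\overline{\{W>0\}}$ and
$\Delta W\ge m>0$ in $B_r(x)\cap\{W>0\}$, then
\begin{equation}\label{nondeg}
\sup_{B_r(x)}W\ge\frac{mr^2}{2d}.
\end{equation}
Three further known results will be needed.

\begin{thm}\label{thm-known}
\begin{itemize}
\item[(i)] (Schr\"odinger system, \cite{J}.) Let $k$ be continuous and positive
on $\T\times\T$, and let $\rho_0,\rho_T$ be bounded probability densities. There
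are bounded $\psi_0,\varphi_T\ge0$ such that $\psi_0(x)k(x,y)\varphi_T(y)$ has
marginals $\rho_0$ and $\rho_T$.
\item[(ii)] (Caffarelli \cite{C77,C98}.) Let $W\ge0$ have bounded second
derivatives on $\R^d$, with $\Delta W=\one_{\{W>0\}}$ and $0\in\partial\{W>0\}$.
Then $W$ is convex, and every limit point of $r^{-2}W(r\,\cdot)$ as $r\to0$ is
either a nonzero quadratic form or $\frac12(x\cdot e)_+^2$ with $|e|=1$. In
particular, only the second case occurs if $\{W=0\}$ has positive measure.
\item[(iii)] (Fall \cite{F}.) If $\int_\R|\phi(t)|(1+|t|)^{-3/2}dt<\infty$ and
$(-\partial_t^2)^{1/4}\phi=0$ on $\R$, then $\phi$ is constant.
\end{itemize}
\end{thm}

\section{Penalization}\label{sec-pen}

\subsection{A Lipschitz estimate independent of the coupling}

The first lemma applies the doubling method of Ishii and Lions \cite{IL} to $u$
and $v$ simultaneously.

\begin{lem}\label{lem-lip}
Let $(u,v)$ be a classical solution of \eqref{sys} on $[t_1,t_2]\times\T$, with
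$f(\rho)+p=\beta(w)$ for some nonincreasing function $\beta$. There is
$C=C(d,T)$ such that
\begin{itemize}
\item[(i)] $|\nabla u|+|\nabla v|\le
C\big(\|V\|_\infty+\|\nabla u(t_2)\|_\infty+\|\nabla v(t_1)\|_\infty\big)$;
\item[(ii)] $(t-t_1)(t_2-t)(|\nabla u|+|\nabla v|)\le C(\|V\|_\infty+D)$, where
$D:=\sup_t(\osc u+\osc v)$.
\end{itemize}
\end{lem}

\begin{proof}
Take $\eta=1$ for (i) and $\eta=(t-t_1)(t_2-t)$ for (ii). Let
$m(r)=\Lambda(1-e^{-r})$ and $\Lambda':=\Lambda e^{-\sqrt d}$. Suppose that
\[
\eta(t)\big(\zeta(t,x)-\zeta(t,y)\big)-m(|x-y|)
\]
has a positive maximum over $\zeta\in\{u,v\}$, $t\in[t_1,t_2]$ and $x,y\in\R^d$.
By periodicity it is attained with $0<|x-y|\le\sqrt d$, and on that range
$m(r)\ge\Lambda'r$ and $-m''\ge\Lambda'$. The cases $(\zeta,t)=(u,t_2)$ and
$(v,t_1)$ cannot occur in (ii). They cannot occur in (i) either, once $\Lambda'$
exceeds the Lipschitz constants of $u(t_2)$ and $v(t_1)$.

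Write $[g]:=g(t,x)-g(t,y)$ and assume $\zeta=u$. Maximality gives $[u]\ge[v]$,
hence $[\beta(w)]\le0$. It also gives $[\nabla u]=0$ and
$\eta[\partial_tu]\le|\eta'|D$. Moving $x$ and $y$ together orthogonally to
$x-y$, and in opposite directions along $x-y$, we get
$\eta[\Delta u]\le4m''$. The equation for $u$ then yields
\[
2\Lambda'\le2\eta\|V\|_\infty+|\eta'|D.
\]
If $\zeta=v$, then $[\beta(w)]\ge0$ and $\eta[\partial_tv]\ge-|\eta'|D$, and the
equation for $v$ yields the same inequality. Choosing $\Lambda$ large enough to
violate it, we obtain $\eta|\nabla u|\le\Lambda$ and $\eta|\nabla v|\le\Lambda$.
\end{proof}

\subsection{The penalized problems}

From now on, $Q$ is an optimal measure. Given $\delta\in(0,T/2)$, we penalize
the constraint on $I:=[\delta,T-\delta]$ and drop it elsewhere.

\begin{lem}\label{lem-pen}
For every $K\ge1$ there is a classical solution $(u^K,v^K)$ of \eqref{sys} on
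$I\times\T$, with $p^K=K(w^K)_-$, such that $\rho^K$ is the flow of marginals on
$I$ of a probability measure $Q^K$. Moreover:
\begin{itemize}
\item[(i)] $|\nabla u^K|+|\nabla v^K|+|\log\rho^K|\le C_\delta$, with $C_\delta$
independent of $K$;
\item[(ii)] $\int_I\int|\nabla u^K|^2\rho^K\le2H(Q|R)+C(T,F,\|V\|_\infty)$;
\item[(iii)] along a sequence $K\to\infty$, $Q^K$ converges narrowly to a measure
$Q^\delta$ with $Q^\delta_t\le M$ for $t\in I$, and
\begin{equation}\label{oK}
\int_I\int\big(|p^K|^2+|\partial_tu^K|^2+|\partial_tv^K|^2\big)=o(K);
\end{equation}
\item[(iv)] $Q^\delta\to Q$ narrowly as $\delta\to0$.
\end{itemize}
\end{lem}

\begin{proof}
Let $\beta(w):=f(Me^{-w})+K\min(w_-,S)$, with $S$ to be chosen. For
$q\in C(I\times\T)$ with $\|q\|_\infty\le\|\beta\|_\infty$, Theorem
\ref{thm-known}(i) provides a measure
\[
Q[q]=\psi_0(X_0)\exp\Big(-\int_I(V+q)(t,X_t)\,dt\Big)\varphi_T(X_T)\,R
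\]
with endpoint marginals $\rho_0,\rho_T$. Among measures $Q'$ with these
marginals, $Q[q]$ is the unique minimizer of
\begin{equation}\label{lin}
H(Q'|R)+\int_I\int(V+q)\,dQ'_t\,dt,
\end{equation}
since this functional differs from $H(Q'|Q[q])$ by a constant. On $I$ its
marginals are $\rho[q]=\varphi\psi$, where
\[
\partial_t\psi=\tfrac12\Delta\psi-(V+q)\psi,\qquad
-\partial_t\varphi=\tfrac12\Delta\varphi-(V+q)\varphi,
\]
$\psi(\delta)=G_\delta*\psi_0$, $\varphi(T-\delta)=G_\delta*\varphi_T$, and
$G_\delta$ is the heat kernel of $\T$. With the normalization $\int\psi_0=1$,
the functions $\varphi,\psi$ are bounded from below and bounded in a H\"older
space, uniformly in $q$. As the unique minimizer of \eqref{lin}, $Q[q]$ depends
continuously on $q$. Hence $q\mapsto\beta(\log(M/\rho[q]))$ is continuous and
compact, and it has a fixed point by Schauder's theorem. Let $Q^K$ be the
corresponding measure, $u^K=-\log\varphi$ and $v^K=\log(\psi/M)$. These are
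classical solutions, because $V+q$ is H\"older continuous.

Both $|\nabla u^K(T-\delta)|$ and $|\nabla v^K(\delta)|$ are at most
$\|\nabla\log G_\delta\|_\infty$. Lemma \ref{lem-lip}(i) and $\int\rho^K_t=1$
give (i), with a constant independent of $S$. We take $S>C_\delta$, so that the
truncation is inactive.

Define $\J_\delta$ like $\J$, with the time integral restricted to $I$. Let $Q'$
have finite entropy, endpoint marginals $\rho_0,\rho_T$, and $Q'_t\le M$ on $I$.
Minimality in \eqref{lin}, the convexity of $F$ and the inequality
$p^K(\rho^K-M)\ge M|p^K|^2/K$ imply
\begin{equation}\label{comp}
\J_\delta(Q^K)+\frac MK\int_I\int|p^K|^2\le\J_\delta(Q').
\end{equation}
Take first $Q'=Q$. This bounds $H(Q^K|R)$, and (ii) follows from Girsanov's
formula, since $X$ has drift $-\nabla u^K$ on $I$ under $Q^K$. A subsequence of
$Q^K$ converges to some $Q^\delta$, and $Q^\delta_t\le M$ on $I$ because
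$K\int_I\int(w^K)_-^2$ is bounded. Taking next $Q'=Q^\delta$, lower
semicontinuity gives $\int_I\int|p^K|^2=o(K)$. The $L^2$ estimate for the heat
equation, together with (i), gives \eqref{oK}.

Finally, $\J_\delta(Q^\delta)\le\J_\delta(Q)$ and $|\J-\J_\delta|\le C\delta$.
Every limit point of $Q^\delta$ is therefore admissible, has the endpoint
marginals of $Q$, and costs at most $\J(Q)$. It is equal to $Q$ by strict
convexity.
\end{proof}

\section{Li--Yau inequality and optimal regularity}\label{sec-ly}

\subsection{Li--Yau inequality}

Where $\rho<M$, the Bochner term $|D^2u|^2$ controls the Li--Yau quantity, as it
does for the heat equation. Where the constraint is active, it does not. There,
however, the error terms for $u$ and $v$ have opposite signs, and the
penalization absorbs them. The two regions are connected by the Poincar\'e
inequality, because the first one has measure at least $1-1/M$ at every time.

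We fix $\delta$, let $K\to\infty$ along the sequence of Lemma \ref{lem-pen}, and
omit the superscript $K$.

\begin{lem}\label{lem-ly}
Let $[t_1,t_2]\subset I$, $\ell(t):=\min(t-t_1,t_2-t)$, $\sigma\in\{-1,1\}$, and
\[
A_1:=\tfrac14|\nabla u|^2+\sigma\partial_tu,\qquad
A_2:=\tfrac14|\nabla v|^2+\sigma\partial_tv.
\]
If $\sigma=1$, assume that $|\nabla u|,|\nabla v|\le L$ on $[t_1,t_2]\times\T$ for
large $K$. If $\sigma=-1$, put $L=0$. There is a constant $\Lambda$, depending
only on $d$, $L$, $\|f\|_\infty$ and the $W^{1,\infty}$ norm of $V$ on
$[t_1,t_2]\times\T$, such that, with $h:=\Lambda(1+1/\ell)$,
\[
\alpha_i:=(A_i-h)_+\longrightarrow0\quad\text{in }
L^2_{\rm loc}((t_1,t_2)\times\T),\qquad i=1,2.
\]
If $V=f=0$ and $\sigma=-1$, the same holds with $\frac12$ in place of $\frac14$ in
$A_1,A_2$ and with $h=d/(2\ell)$.
\end{lem}

\begin{proof}
Set $c:=\rho f'(\rho)+K\one_{\{w<0\}}\ge0$ and
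\[
\LL_1:=-\partial_t-\tfrac12\Delta+\nabla u\cdot\nabla,\qquad
\LL_2:=\partial_t-\tfrac12\Delta-\nabla v\cdot\nabla.
\]
For fixed $K$, the middle term of \eqref{sys} is Lipschitz, so the first
derivatives of $u$ and $v$ are locally in $W^{2,1}_q$ for all $q<\infty$. For
$\partial\in\{\partial_t,\partial_1,\dots,\partial_d\}$ we have
\[
\LL_1\partial u+c(\partial u-\partial v)=\partial V,\qquad
\LL_2\partial v+c(\partial v-\partial u)=-\partial V.
\]
It follows that $\LL_1(A_1-h)+c(A_1-A_2)=S_1$ and
$\LL_2(A_2-h)+c(A_2-A_1)=S_2$, where
\begin{align*}
S_1&=h'+\tfrac12\nabla u\cdot\nabla V+\sigma\partial_tV
-\tfrac14|D^2u|^2-\tfrac c4|\nabla w|^2,\\
S_2&=-h'-\tfrac12\nabla v\cdot\nabla V-\sigma\partial_tV
-\tfrac14|D^2v|^2-\tfrac c4|\nabla w|^2.
\end{align*}
By \eqref{fp}, $\int\rho\LL_1g=-\frac d{dt}\int\rho g$ and
$\int\rho\LL_2g=\frac d{dt}\int\rho g$. For fixed $K$, the $\alpha_i$ vanish near
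$t_1$ and $t_2$. We multiply the two equations by $2\eta\rho\alpha_1$ and
$2\eta\rho\alpha_2$, with $\eta:=\ell^4$, and use
$(A_1-A_2)(\alpha_1-\alpha_2)\ge(\alpha_1-\alpha_2)^2$. This gives
\begin{equation}\label{energy}
\iint\eta\rho\,(|\nabla\alpha_1|^2+|\nabla\alpha_2|^2)\le\iint\rho\,Y,
\end{equation}
where
\[
Y:=\eta'(\alpha_2^2-\alpha_1^2)-2\eta c(\alpha_1-\alpha_2)^2
+2\eta(S_1\alpha_1+S_2\alpha_2).
\]

On $\{w<0\}$ we have $c\ge K$. Put
$S_0:=h'+\frac14\nabla(u+v)\cdot\nabla V+\sigma\partial_tV$. Both $S_1-S_0$ and
$S_2+S_0$ are at most
\[
\tfrac14\nabla w\cdot\nabla V-\tfrac K4|\nabla w|^2\le\frac{|\nabla V|^2}{16K}.
\]
Completing the square in $\alpha_1-\alpha_2$, we find
\begin{equation}\label{sat}
Y\le\frac{\big(2\eta S_0-\eta'(\alpha_1+\alpha_2)\big)^2}{8\eta K}
+\frac{C(\alpha_1+\alpha_2)}K
\le\frac CK\,(1+\alpha_1^2+\alpha_2^2).
\end{equation}
Here $C$ may depend on $\delta$ but not on $K$, because $\eta S_0^2$ and
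$\eta'^2/\eta$ are bounded. By \eqref{oK}, the integral of the right-hand side
tends to $0$.

On $\{w\ge0\}$ we have $p=0$. For either sign of $\sigma$, \eqref{sys} gives
\[
\tfrac12|\Delta u|\ge A_1+\tfrac14|\nabla u|^2-C_0,\qquad
C_0:=L^2+\|f\|_\infty+\sup_{[t_1,t_2]\times\T}|V|.
\]
Let $\Lambda\ge2C_0$. Where $\alpha_1>0$, it follows that
\[
\tfrac14|D^2u|^2\ge\tfrac1d\big(\alpha_1+\tfrac h2+\tfrac14|\nabla u|^2\big)^2
\ge\tfrac1d\big(h\alpha_1+\tfrac14h^2+\tfrac14h|\nabla u|^2\big).
\]
Since $|h'|\le h^2/\Lambda$ and $h\ge\Lambda$, we get $S_1\le-h\alpha_1/d$ there,
provided $\Lambda$ is large in terms of the quantities listed in the statement.
The same argument applies to $S_2$. As $|\eta'|\le4\eta h/\Lambda$, enlarging
$\Lambda$ once more gives
\[
Y\le\big(|\eta'|-\tfrac2d\eta h\big)(\alpha_1^2+\alpha_2^2)
\le-\eta(\alpha_1^2+\alpha_2^2)\quad\text{on }\{w\ge0\}.
\]

Since $|\log\rho|\le C_\delta$, \eqref{energy} now shows that
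\[
\iint\eta|\nabla\alpha_i|^2+\iint_{\{w\ge0\}}\eta\,\alpha_i^2\longrightarrow0.
\]
At each time, the set $\{w\ge0\}=\{\rho\le M\}$ has measure at least $1-1/M$. The
Poincar\'e inequality therefore gives $\iint\eta\alpha_i^2\to0$.

For the last assertion, the terms $\frac14|D^2u|^2$ and $\frac14|D^2v|^2$ in
$S_1,S_2$ are doubled, and \eqref{sat} is unchanged. On $\{w\ge0\}$ we now have
$\Delta u=2A_1$, $\Delta v=-2A_2$ and $|h'|=2h^2/d$. Thus
$S_i\le-2\alpha_i/\ell-2\alpha_i^2/d$ where $\alpha_i>0$. Since
$|\eta'|=4\eta/\ell$, we get $Y\le-\frac4d\eta(\alpha_1^3+\alpha_2^3)$, and we
conclude as before.
\end{proof}

\subsection{Optimal regularity}

\begin{thm}\label{thm-reg}
Let $Q$ be optimal, with marginals $\rho$. There are functions $u,v$, locally in
$W^{2,1}_q$ on $(0,T)\times\T$ for all $q<\infty$, and a locally bounded function
$p$, such that $\rho=Me^{v-u}$ and \eqref{mfg}, \eqref{sys} hold almost
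everywhere. For every $\tau>0$,
\[
p+|\nabla u|+|\nabla v|+|\partial_tu|+|\partial_tv|+|\log\rho|+|D^2\log\rho|\le C
\quad\text{on }[\tau,T-\tau]\times\T,
\]
where $C$ depends on $d,T,\tau,M,F,V$, but not on $\rho_0$ or $\rho_T$. If $V=f=0$,
then \eqref{sharp} holds. Finally, $P$ is continuous on $\{w>0\}$, we have
$p=P\one_{\{w=0\}}$, and for every $t\in(0,T)$
\begin{equation}\label{obst}
\Delta w(t,\cdot)=4P(t,\cdot)\one_{\{w(t,\cdot)>0\}}\quad\text{a.e. in }\T.
\end{equation}
\end{thm}

\begin{proof}
Call a bound \emph{universal} if, on any given compact subinterval of $(0,T)$, it
holds for all small $\delta$ with a constant independent of $\delta$, $K$,
$\rho_0$ and $\rho_T$.

\smallskip

\emph{Step 1: the limit $K\to\infty$.} Multiply \eqref{slice} by $p^K$. Since
$\int p^K\Delta w^K\ge0$, we obtain $\|p^K(t)\|_{L^2}\le\|P^K(t)_+\|_{L^2}$. By
Lemma \ref{lem-ly} with $\sigma=-1$ and Lemma \ref{lem-pen}(i), $p^K$ is bounded
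in $L^2$, locally in the interior of $I$. Add a common constant to $u^K$ and
$v^K$ so that $u^K(T/2,0)=0$. These functions are then locally bounded in
$W^{2,1}_2$. They are also uniformly Lipschitz in $x$, hence locally
equicontinuous.

Along a subsequence they converge locally uniformly to some $u,v$, their
gradients converge in $L^2_{\rm loc}$, and $p^K$ converges weakly to some $p\ge0$.
The limit solves \eqref{sys}, and $Me^{-w}$ is the flow of marginals of
$Q^\delta$, so $w\ge0$. By uniform convergence, $p=0$ on $\{w>0\}$. Lemma
\ref{lem-ly} gives the universal bounds
\begin{equation}\label{ly}
\tfrac14|\nabla u|^2-\partial_tu\le C,\qquad
\tfrac14|\nabla v|^2-\partial_tv\le C.
\end{equation}

\smallskip

\emph{Step 2: gradients.} Mollify \eqref{ly} and integrate along a segment. For
$\zeta\in\{u,v\}$ and $t<t'$, this gives the Harnack inequality
\[
\max\zeta(t,\cdot)\le\min\zeta(t',\cdot)+\frac d{t'-t}+C(t'-t).
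\]
On the other hand, $p^K\ge0$. By the maximum principle,
$\max v^K(t,\cdot)-C_1t$ and $\min u^K(t,\cdot)-C_1t$ are nonincreasing, with
$C_1=\|V\|_\infty+\|f\|_\infty$, and the same is true in the limit. These two facts
bound $\osc v(t',\cdot)$ and $\osc u(t,\cdot)$ universally. For large $K$, the
oscillations of $u^K$ and $v^K$ are then universally bounded as well. By Lemma
\ref{lem-lip}(ii), so are $\nabla u^K$ and $\nabla v^K$, and hence $\log\rho^K$.

\smallskip

\emph{Step 3: time derivatives and pressure.} We can now apply Lemma
\ref{lem-ly} with $\sigma=1$ and a universal $L$. Together with \eqref{ly}, it
bounds $|\partial_tu|$, $|\partial_tv|$ and $|P|$ universally. Since $\Delta w=0$
a.e. on $\{w=0\}$, \eqref{slice} gives $p=P\one_{\{w=0\}}$. So $p$ is universally
bounded, and so are the $W^{2,1}_q$ norms of $u$ and $v$. If $V=f=0$, the last part
of Lemma \ref{lem-ly} gives $P\le d/(2\ell)$, with $[t_1,t_2]=I$.

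We let $\delta\to0$ along a subsequence. All these properties pass to the limit,
and Lemma \ref{lem-pen}(iv) identifies $Me^{v-u}$ with $\rho$.

\smallskip

\emph{Step 4: second derivatives.} By continuity, the bound on $\Delta w(t,\cdot)$
holds for every $t$. For $z=(t,x)$, write
\[
\CC_r(z):=(t-r^2,t+r^2)\times B_r(x).
\]
If $w(z)=0$, the elliptic Harnack inequality and the bound on $\partial_tw$ give
$w\le Cr^2$ on $\CC_r(z)$. Suppose now that $w(z)>0$. Let $r$ be the largest radius,
not exceeding a small $r_0(\tau)$, such that $\CC_r(z)\subset\{w>0\}$. Then again
$w\le Cr^2$ on $\CC_r(z)$. In this cylinder,
\[
\LL_1\partial_tu=-\LL_2\partial_tv=\partial_t(V+f(\rho)),
\]
and the right-hand side is bounded. Hence $\partial_tu$ and $\partial_tv$ are
continuous there, with gradients at most $C/r$ in $\CC_{r/2}(z)$. The $C^{1/2}$
seminorm of $P(t,\cdot)$ on $B_{r/2}(x)$ is thus at most $Cr^{-1/2}$. The Schauder
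estimate for $\Delta w=4P$ gives $|D^2w(z)|\le C$. Since $w(t,\cdot)\in W^{2,q}$,
its Hessian vanishes a.e. on its zero set. This proves the bound on
$D^2\log\rho$, and \eqref{obst}.
\end{proof}

\begin{rem}
The pressure is unique, and $(u,v)$ is unique up to a common additive constant.
Indeed, \eqref{fp} determines $u$ from $\rho$ up to a function of $t$. That
function is fixed, up to a constant, by the condition $p=0$ on $\{\rho<M\}$.
\end{rem}

\section{The free boundary}\label{sec-fb}

In this section $u,v,w,P$ are those of Theorem \ref{thm-reg}, and
$\Gamma:=\partial\{\rho<M\}$, the boundary being taken in $(0,T)\times\T$. We work
in a fixed compact time interval, on which the constants may depend. We denote by
$\omega(z,r)$ the length of the smallest interval which contains the essential
ranges of \emph{both} $\partial_tu$ and $\partial_tv$ on $\CC_r(z)$. In
particular, $|\partial_tw|\le\omega(z,r)$ on $\CC_r(z)$.

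\subsection{Oscillation of the time derivatives}

\begin{defi}
An $\eps$-pair is a pair $(a,b)$ of continuous $W^{2,1}_2$ functions from
$(-1,1)\times B_4$ to $[0,1]$ such that, for some $\mu\in L^2$ with
$\mu\,(a-b)\le0$,
\[
|\partial_ta+\tfrac12\Delta a+\mu|\le\eps(1+|\nabla a|),\qquad
|\partial_tb-\tfrac12\Delta b+\mu|\le\eps(1+|\nabla b|).
\]
\end{defi}

If $(a,b)$ is an $\eps$-pair, so is $(1-a,1-b)$. Such pairs arise as follows.
Let $D_k$ be the forward difference quotient in time with step $k$. From
$p,w\ge0$ and $pw=0$ we get $D_kp\,D_kw\le0$. Suppose that $\partial_tu$ and
$\partial_tv$ take their values in $[m,m+\omega]$ on $\CC_{4r}(t_0,x_0)$, with
$\omega\ge r$. Applying $D_{kr^2}$ to \eqref{sys}, we see that for $0<k<1$
\begin{equation}\label{pairs}
(a,b)(t,x):=\frac1\omega\big(D_{kr^2}u-m,\ D_{kr^2}v-m\big)(t_0+r^2t,x_0+rx)
\end{equation}
is a $Cr$-pair, with $\mu=r^2\omega^{-1}D_{kr^2}p$.

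The next two lemmas carry information in space at a fixed time. The first uses
a barrier of Nirenberg's type \cite{N}, the second Moser's logarithmic test
function \cite{Mo}.

\begin{lem}\label{lem-bar}
For every $\kappa\in(0,1)$ there is $\nu>0$ with the following property. If
$(a,b)$ is a $\nu$-pair, $|y|\le1$, and $a,b\le1-\kappa$ on
$Z:=(-\kappa,\kappa)\times B_\kappa(y)$, then $a,b\le1-\nu$ on
$(-\kappa/2,\kappa/2)\times B_1$.
\end{lem}

\begin{proof}
Let $N:=|x-y|^2+9t^2/\kappa^2$ and $\zeta:=1-\kappa(e^{-jN}-e^{-9j})$. The
functions $A:=a-\zeta$ and $B:=b-\zeta$ are nonpositive outside
$E:=\{N<9\}\setminus Z$. On $E$ we have $|x-y|\ge\kappa$. So, for $j$ large and
then $\nu$ small,
\[
-\tfrac12\Delta\zeta-|\partial_t\zeta|
\ge\kappa e^{-jN}\big(2j^2\kappa^2-dj-18j/\kappa\big)
\ge\nu(1+|\nabla\zeta|)\quad\text{on }E.
\]
Consequently, on $E$,
\[
-\partial_tA-\tfrac12\Delta A\le\mu+\nu|\nabla A|,\qquad
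\partial_tB-\tfrac12\Delta B\le-\mu+\nu|\nabla B|.
\]
Multiply these inequalities by $A_+$ and $B_+$, add and integrate. The time
derivatives contribute nothing, and $\mu(A_+-B_+)\le0$. By the Poincar\'e
inequality in $B_4$,
\[
\iint|\nabla A_+|^2+|\nabla B_+|^2\le C\nu\iint|\nabla A_+|^2+|\nabla B_+|^2.
\]
For small $\nu$ this forces $a,b\le\zeta$. It remains to note that $N\le25/4$ on
$(-\kappa/2,\kappa/2)\times B_1$.
\end{proof}

\begin{lem}\label{lem-log}
Let $(a_n,b_n)$ be $\eps_n$-pairs, with $\eps_n\to0$, converging weakly-$*$ to
$(a,b)$. Then $\nabla a_n$ and $\nabla b_n$ are bounded in
$L^2((-1,1)\times B_3)$, and in that cylinder
\begin{equation}\label{limeq}
\partial_ta+\tfrac12\Delta a=\partial_tb-\tfrac12\Delta b
\end{equation}
in the sense of distributions. If $b_n\to0$ uniformly on $J\times B$, for an
interval $J$ and a ball $B\subset B_3$, then $b=0$ on $J\times B_3$. The same
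holds for $a$.
\end{lem}

\begin{proof}
Let $\Phi(s):=-\log(s+\lambda)$, with $\eps_n\le\lambda\le1$. We have
$\Phi''=\Phi'^2$ and $\mu_n(\Phi'(a_n)-\Phi'(b_n))\le0$. Hence $A:=\Phi(a_n)$ and
$A':=\Phi(b_n)$ satisfy
\[
\partial_t(A'-A)-\tfrac12\Delta(A+A')+\tfrac12\big(|\nabla A|^2+|\nabla A'|^2\big)
\le2+|\nabla A|+|\nabla A'|.
\]
Also, $|A'-A|\le\log(2/\lambda)$. Testing with the square of a spatial cutoff
gives
\[
\int_{-1}^1\int_{B_3}|\nabla A|^2+|\nabla A'|^2\le C\log(2/\lambda).
\]
The choice $\lambda=1$ gives the gradient bound, and \eqref{limeq} follows by
eliminating $\mu_n$. Now fix a small $\lambda$. For large $n$ we have
$\log(1+b_n/\lambda)\le1$ on $J\times B$, so the Poincar\'e inequality gives
\[
\int_J\int_{B_3}\log^2(1+b_n/\lambda)\le C\log(2/\lambda).
\]
The subset of $J\times B_3$ where $b_n>\sqrt\lambda$ thus has measure at most
$C/|\log\lambda|$. So $b_n\to0$ in measure on $J\times B_3$. The proof for $a_n$
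is identical.
\end{proof}

\begin{prop}\label{prop-osc}
For every $\kappa>0$ there is $\theta\in(0,1)$ with the following property. Let
$z=(t,x)$ with $w(z)=0$, let $r\le\theta$, and assume that
$\sup_{B_r(x)}w(t,\cdot)\ge\kappa r^2$. Assume also that one of the following
holds:
\[
\text{(a)}\quad\omega(z,4r)\ge\kappa,\qquad\qquad
\text{(b)}\quad|\{w(t,\cdot)=0\}\cap B_r(x)|\ge\kappa r^d.
\]
Then $\omega(z,\theta r)\le(1-\theta)\,\omega(z,4r)+r$.
\end{prop}

\begin{proof}
Suppose that the conclusion fails for $\theta=1/n$ at some $z_n=(t_n,x_n)$ and
$r_n$. Then $\omega_n:=\omega(z_n,4r_n)>r_n$. We pass to subsequences freely, and
may assume that the same alternative, (a) or (b), holds for all $n$.

Define $(a_n,b_n)$ by \eqref{pairs}, with $\omega=\omega_n$. We choose the steps
$k_n\to0$ so small that the values of $a_n$ and $b_n$ on $\CC_{1/n}(0)$ do not all
lie in an interval of length $1-1/n$. Let $(a,b)$ be the weak-$*$ limit. The
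functions
\[
W_n(t,x):=r_n^{-2}w(t_n+r_n^2t,x_n+r_nx)
\]
satisfy
\begin{equation}\label{Wn}
D_{k_n}W_n=\omega_n(a_n-b_n),\qquad|\partial_tW_n|\le\omega_n.
\end{equation}
By Theorem \ref{thm-reg}, they converge uniformly to some $W\ge0$, with $W(0,0)=0$
and $W(0,y)\ge\kappa$ for some $|y|\le1$. Thus $\mu_n=0$ in a fixed neighborhood
of $(0,y)$. By interior estimates, $a_n$ and $b_n$ converge uniformly on a
cylinder $Z=(-l,l)\times B_l(y)$. In $Z$, $a$ solves the backward heat equation and
$b$ the forward one.

If $a(0,y)<1$ and $b(0,y)<1$, Lemma \ref{lem-bar} gives $a_n,b_n\le1-\nu$ near the
origin, which contradicts the choice of $k_n$. The same argument applies to
$(1-a_n,1-b_n)$. Therefore $(a,b)(0,y)$ equals $(1,0)$ or $(0,1)$.

Suppose it equals $(1,0)$. By the strong maximum principle, $b=0$ on
$Z\cap\{t<0\}$. By Lemma \ref{lem-log}, $b=0$ on all of $(-l,0)\times B_3$. By
\eqref{limeq}, $a$ is a nonnegative solution of the backward heat equation in
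this larger cylinder. As $a(t,y)\to1$ when $t\to0$, the strong maximum principle
gives
\[
a-b=a>0\quad\text{on }(-l,0)\times B_3.
\]
Under (a), \eqref{Wn} implies $\partial_tW\ge\kappa a>0$ on this cylinder. This is
incompatible with $W\ge0$ and $W(0,0)=0$. Under (b), consider
\[
g_n(x):=\int_{-l}^0(a_n-b_n)(t,x)\,dt.
\]
By \eqref{Wn} and $W_n\ge0$, we have $g_n\le k_n$ wherever $W_n(0,\cdot)=0$, hence
on a subset of $B_1$ of measure at least $\kappa$. But $g_n$ is bounded in
$H^1(B_3)$. It therefore converges in $L^2$ to $\int_{-l}^0a\,dt$, which has a
positive lower bound on $B_1$. This is again a contradiction.

If $(a,b)(0,y)=(0,1)$, the same steps give $a=0$ and $b>0$ on $(0,l)\times B_3$.
Under (a), $W(t,0)$ would be negative for small $t>0$. Under (b), we argue as
above with $\int_0^l(b_n-a_n)\,dt$, which is at most $k_n$ wherever
$W_n(0,\cdot)=0$.
\end{proof}

\subsection{Regular and singular points}

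We need an improvement of flatness for the elliptic obstacle problem. Results of
this kind go back to Caffarelli \cite{C77} and, for rough right-hand sides, to
Blank \cite{B}. We include the standard proof by linearization of the version we
use. Write $h_{e,s}(x):=\frac12(x\cdot e-s)_+^2$ for $|e|=1$ and $s\in\R$, and
$x=(x',x_d)$.

\begin{lem}\label{lem-flat}
For every $\gamma\in(0,1)$ there are $\lambda,\eps_0\in(0,\frac12)$ with the
following property. Let $W\in C^{1,1}(B_1)$ satisfy $W\ge0$,
$\Delta W=g\one_{\{W>0\}}$ and $0\in\partial\{W>0\}$. Assume that, for some
$0<\eps\le\eps_0$,
\[
|W-h_{e,s}|\le\eps\ \text{ in }B_1,\qquad|g-1|\le\eps_0\eps\ \text{ in }\{W>0\}.
\]
Then, with $C=C(d)$, we have $|s|\le C\sqrt\eps$, and $W=0$ on
$B_{3/4}\cap\{x\cdot e\le-C\sqrt\eps\}$. Moreover, there are $\hat e,\hat s$ with
$|\hat e-e|+|\hat s-s|\le C\eps$ and
$|W-h_{\hat e,\hat s}|\le\lambda^{2+\gamma}\eps$ in $B_\lambda$.
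\end{lem}

\begin{proof}
The first assertion follows from $W(0)=0$ and \eqref{nondeg}. For the second, take
$e=e_d$ and consider any sequence of data with $\eps_0\to0$. The functions
$\phi:=(W-h_{e,s})/\eps$ satisfy $|\phi|\le1$ and, by Kato's inequality,
$\Delta|\phi|\ge-\eps_0$. They vanish on $B_{3/4}\cap\{x_d\le-C\sqrt\eps\}$, so a
barrier gives $|\phi|\le C(x_d+C\sqrt\eps)_+$ in $B_{1/2}$. In addition,
$|\Delta\phi|\le\eps_0$ in $\{x_d>C\sqrt\eps\}$.

A subsequence therefore converges uniformly in $B_{1/2}$ to a continuous function
which is harmonic for $x_d>0$ and zero for $x_d\le0$. By odd reflection, this limit
is $(x_d)_+(\xi_0+\xi\cdot x)+O(|x|^3)$, with $\xi\perp e_d$ and with bounds
depending only on $d$. Put $\hat e=(e_d+\eps\xi)/|e_d+\eps\xi|$ and
$\hat s=s-\eps\xi_0$. Then $|W-h_{\hat e,\hat s}|\le\eps(C\lambda^3+o(1))$ in
$B_\lambda$. If $\lambda$ is fixed so that $2C\lambda^3\le\lambda^{2+\gamma}$, there
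is thus no sequence of counterexamples.
\end{proof}

A point $z_0=(t_0,x_0)\in\Gamma$ is called \emph{degenerate} if
$M-\rho(t_0,x)=o(|x-x_0|^2)$ as $x\to x_0$, and \emph{nondegenerate} otherwise. We
set $w_r(t,x):=r^{-2}w(t_0+r^2t,x_0+rx)$. Limits at a point of functions defined
almost everywhere are essential limits.

\begin{thm}\label{thm-fb}
Let $Q$ be optimal and let $z_0=(t_0,x_0)\in\Gamma$ be nondegenerate. Then
$\partial_tu$ and $\partial_tv$ have a common limit at $z_0$, $P$ has a limit
$P(z_0)>0$, and all points of $\Gamma$ near $z_0$ are nondegenerate. Moreover,
exactly one of the following holds.
\begin{itemize}
\item[(i)] (Singular point.) The set $\{\rho(t_0,\cdot)=M\}$ has Lebesgue density
zero at $x_0$. Every limit point of $w_r$ as $r\to0$ is a nonnegative quadratic
form in $x$, independent of $t$, with Laplacian $4P(z_0)$.
\item[(ii)] (Regular point.) After a rotation in space, $w_r\to2P(z_0)(x_d)_+^2$,
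and in a neighborhood of $z_0$
\[
\{\rho<M\}=\{x_d>g(t,x')\}.
\]
For every $\gamma<1$, the function $g$ belongs to the parabolic H\"older class
$C^{1+\gamma}$; in particular, it is $C^{1,\gamma}$ in $x'$ and $C^{(1+\gamma)/2}$
in $t$. The pressure, which vanishes above the graph, tends to $P(z_0)>0$ at $z_0$
from below.
\end{itemize}
\end{thm}

\begin{proof}
\emph{Step 1: continuity.} There are $\kappa>0$ and radii $r_j\to0$ such that
$\sup_{B_{r_j}(x_0)}w(t_0,\cdot)\ge\kappa r_j^2$. Let
$\omega_0:=\lim_{r\to0}\omega(z_0,r)$. If $\omega_0>0$, Proposition \ref{prop-osc}
with alternative (a), applied at these radii, gives
$\omega_0\le(1-\theta)\omega_0$. Hence $\omega_0=0$. So $\partial_tu$ and
$\partial_tv$ have a common limit at $z_0$, and $P$ has a limit $P_0:=P(z_0)$.

By Theorem \ref{thm-reg}, the family $w_r$ is relatively compact for locally
uniform convergence. Since $\partial_tw\to0$ at $z_0$, each limit point $W$ is
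independent of $t$. It satisfies $W\ge0$, $W(0)=0$ and, by \eqref{obst},
$\Delta W=4P_0\one_{\{W>0\}}$. Along the radii $r_j$ we have $W\not\equiv0$, so
$P_0>0$ by the strong minimum principle.

Thus $P\ge P_0/2$ near $z_0$. We apply \eqref{nondeg} at points of $\{w>0\}$ and
pass to the closure. For all $z=(t,x)\in\Gamma$ near $z_0$ and all small $r$, this
gives
\begin{equation}\label{nd}
\sup_{B_r(x)}w(t,\cdot)\ge P_0r^2/d.
\end{equation}
Such points are therefore nondegenerate, and satisfy
$x\in\partial\{w(t,\cdot)>0\}$.

\smallskip

\emph{Step 2: the alternative.} If $\{w(t_0,\cdot)=0\}$ has density zero at $x_0$,
every limit point satisfies $\Delta W=4P_0$ in $\R^d$. As $0\le W\le C|x|^2$, we are
in case (i). Otherwise, some limit point has a zero set of positive measure. By
Theorem \ref{thm-known}(ii) and a diagonal argument, there is a unit vector $e$
such that
\begin{equation}\label{half}
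w_r\to2P_0(x\cdot e)_+^2\quad
\text{locally uniformly in $(t,x)$, along a sequence }r\to0.
\end{equation}
We assume \eqref{half} for the rest of the proof.

\smallskip

\emph{Step 3: a first H\"older exponent.} Take $\lambda,\eps_0$ from Lemma
\ref{lem-flat} with $\gamma=\frac12$, and fix a small $\eps\le\eps_0$. Let $r_0$ be a
sufficiently small element of the sequence in \eqref{half}. For every
$z=(t,x)\in\Gamma\cap\CC_{r_0}(z_0)$, the function
\begin{equation}\label{Wj}
W_j:=\frac{w(t,x+r_0\lambda^j\,\cdot)}{4P(z)\,r_0^2\lambda^{2j}}
\end{equation}
satisfies the hypotheses of that lemma when $j=0$. By induction it satisfies them
for all $j$, with the same $\eps$. The zero set of $w(t,\cdot)$ therefore fills a
fixed proportion of $B_r(x)$, for every $r\le r_0$.

In view of \eqref{nd}, Proposition \ref{prop-osc} with alternative (b) applies at
all these points and at all small radii. Iterating it, we find
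$\gamma_0\in(0,1)$ such that
\begin{equation}\label{hold}
\omega(z,r)\le C\Big(\frac r{r'}\Big)^{\gamma_0}\big(\omega(z,r')+r'\big)
\qquad\text{for }z\in\Gamma\cap\CC_{r_0}(z_0),\ r\le r'\le r_0.
\end{equation}

\smallskip

\emph{Step 4: the graph.} Suppose that, for some $\gamma\in(0,1)$,
\begin{equation}\label{holdg}
\omega(z,r)\le Cr^\gamma\quad\text{for all }z\in\Gamma\text{ near }z_0
\text{ and all small }r.
\end{equation}
We show that $\Gamma$ is then a parabolic $C^{1+\gamma}$ graph near $z_0$. The
gradients of $u$ and $v$ are parabolically $C^\gamma$, so $|P-P(z)|\le Cr^\gamma$ on
$\CC_r(z)$. We repeat the induction of Step 3 with the constants $\lambda,\eps_0$
attached to $\gamma$, and with a smaller initial radius in \eqref{Wj}. This time we
may use $\eps_j=\eps\lambda^{j\gamma}$ at step $j$. We obtain
$|W_j-h_{e_j,s_j}|\le\eps_j$ in $B_1$, with
\[
|e_{j+1}-e_j|+|\lambda s_{j+1}-s_j|\le C\eps_j.
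\]
The $s_j$ are bounded, hence $|s_j|\le C\eps_j$. Also $|e_j-e_z|\le C\eps_j$ for some
unit vector $e_z$. Since $|\partial_tw|\le Cr^\gamma$ on $\CC_r(z)$, we conclude that
\begin{equation}\label{expan}
\big|w(\bar t,\bar x)-2P(z)\big((\bar x-x)\cdot e_z\big)_+^2\big|\le Cr^{2+\gamma}
\quad\text{for }(\bar t,\bar x)\in\CC_r(z).
\end{equation}
Let $\bar z=(\bar t,\bar x)\in\Gamma\cap\CC_r(z)$. Comparing the expansions at $z$
and at $\bar z$ on $\CC_{4r}(z)$ gives
\[
|e_{\bar z}-e_z|\le Cr^\gamma,\qquad|(\bar x-x)\cdot e_z|\le Cr^{1+\gamma}.
\]
Rotate so that $e_{z_0}=e_d$. Near $z_0$, the second inequality shows that each
line parallel to $e_d$ meets $\Gamma$ at most once. It does meet $\Gamma$, because
by \eqref{expan} and \eqref{nondeg}, $w$ is positive at the top of a small cylinder
and zero at its bottom. So $\{w>0\}=\{x_d>g(t,x')\}$, and the two inequalities say
that $g$ is parabolically $C^{1+\gamma}$.

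By \eqref{hold}, all this holds for $\gamma=\gamma_0$. In particular, every point of
$\Gamma$ near $z_0$ satisfies the analogue of \eqref{half}. The assertion on the
pressure follows from $p=P\one_{\{w=0\}}$. It remains to prove \eqref{holdg} for
every $\gamma<1$.

\smallskip

\emph{Step 5: all exponents.} We use a blow-up argument in the manner of Serra
\cite{Se}. Let $\Gamma'$ be a small neighborhood of $z_0$ in $\Gamma$, and suppose
that $r^{-\gamma}\omega(z,r)$ is unbounded for $z\in\Gamma'$ and $r\le r_0$. Choose
$z_n=(t_n,x_n)$ and $r_n$ realizing at least half of its supremum over
$z\in\Gamma'$ and $1/n\le r\le r_0$. Then $r_n\to0$, and
$\omega_n:=\omega(z_n,r_n)\ge r_n^\gamma$ for large $n$. The functions
\[
(a_n,b_n)(t,x):=\frac1{\omega_n}
\big(\partial_tu-\partial_tu(z_n),\ \partial_tv-\partial_tu(z_n)\big)
(t_n+r_n^2t,x_n+r_nx)
\]
have joint oscillation $1$ on $\CC_1(0)$, and
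\begin{equation}\label{growth}
|a_n|,|b_n|\le2L^\gamma\quad\text{on }\CC_L(0),\qquad1\le L\le r_0/r_n.
\end{equation}
Along a subsequence and after a rotation, Step 4 with exponent $\gamma_0$ shows
that the rescaled free boundaries converge to $\Pi:=\{x_d=0\}$. Let $(a,b)$ be a
weak-$*$ limit of $(a_n,b_n)$. It has the following properties.

\begin{itemize}
\item Equation \eqref{limeq} holds in all of $\R\times\R^d$. This follows from
Lemma \ref{lem-log}, applied to the pairs \eqref{pairs} at the scales $Lr_n$.
\item In $\{x_d>0\}$ the convergence is locally uniform, $a$ solves the backward
heat equation, and $b$ the forward one.
\item In the interior of $\{w=0\}$, \eqref{fp} gives $\Delta u=0$. So, on compact
subsets of $\{x_d<0\}$ and for large $n$, $a_n=b_n$ is harmonic in $x$. The same
is true of $a=b$.
\item By \eqref{hold} and \eqref{growth}, for $z\in\Pi\cap\CC_L(0)$ and
$0<\sigma<1$, the joint oscillation of $(a_n,b_n)$ on $\CC_\sigma(z)$ is at most
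$C_L\sigma^{\gamma_0}$ for large $n$. Thus $a$ and $b$ are continuous and equal at
the points of $\Pi$, and they vanish at the origin.
\end{itemize}

We claim that $a=b=0$. It is enough to show that they are constant after any
mollification in $(t,x')$. After such a mollification, the equations show that
$a$ and $b$ are smooth up to $\Pi$ from each side. The two sides of \eqref{limeq}
are then equal to a measure carried by $\{x_d\le0\}$, where $a=b$. Test the left
side with $a\chi^2$ and the right side with $b\chi^2$, for a cutoff $\chi$, and
subtract. The measure cancels, and we get
\[
\int_{\CC_L(0)}|\nabla a|^2+|\nabla b|^2\le\frac C{L^2}\int_{\CC_{2L}(0)}a^2+b^2.
\]
This inequality also holds for the derivatives of $(a,b)$ in $x'$. Iterating it
and letting $L\to\infty$, we see that $a$ and $b$ are polynomials in $x'$. By
\eqref{growth}, they do not depend on $x'$. In $\{x_d<0\}$ they are then affine in
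$x_d$, hence independent of $x_d$.

By \eqref{limeq}, $\Delta(a+b)=2\partial_t(b-a)$ is locally bounded, so
$\partial_d(a+b)$ is continuous across $\Pi$ and vanishes there. Let $\phi(t)$ be
the common trace of $a$ and $b$ on $\Pi$. It satisfies
$|\phi(t)|\le C(1+|t|)^{\gamma/2}$. In $\{x_d>0\}$, $a$ and $b$ are the backward and
forward Poisson integrals of $\phi$. Indeed, a caloric function of sublinear
growth which vanishes on $\Pi$ is zero, by odd reflection. Therefore
\[
0=\partial_d(a+b)(t,0^+)
=\frac1{\sqrt{2\pi}}\int_0^\infty\frac{\phi(t+s)+\phi(t-s)-2\phi(t)}{s^{3/2}}\,ds.
\]
By Theorem \ref{thm-known}(iii), $\phi$ is constant. This proves the claim.

It follows that, for large $n$, $|a_n|,|b_n|\le C_L\sigma^{\gamma_0}$ on
$\CC_L(0)\cap\{x_d\ge-2\sigma\}$. For almost every $t$, the function
$a_n(t,\cdot)=b_n(t,\cdot)$ is harmonic in $B_L\cap\{x_d<-\sigma\}$. Seen from $B_1$,
the spherical part of the boundary of this set has harmonic measure at most
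$C/L$. With \eqref{growth}, this gives
\[
\limsup_n\|(a_n,b_n)\|_{L^\infty(\CC_1(0))}\le C_L\sigma^{\gamma_0}+CL^{\gamma-1}.
\]
Letting $\sigma\to0$ and then $L\to\infty$ contradicts the normalization of the
joint oscillation on $\CC_1(0)$.
\end{proof}

\subsection{Nonlocal interactions and examples}

In \cite[Section 5.3.3]{BCDN}, hard congestion is combined with an interaction
potential $-\KK*\rho_t$. An equilibrium is then a measure $Q$ which is optimal for
the potential $V-\KK*\rho_t$ built from its own marginals. For even $\KK$, a first
variation shows that this includes every minimizer of the corresponding, possibly
nonconvex, functional. A priori this potential is not Lipschitz in time.

\begin{coro}\label{coro-nl}
Let $\KK\in C^2(\T)$, not necessarily even, and let $Q$ be an equilibrium. Then
$V-\KK*\rho$ is locally Lipschitz on $(0,T)\times\T$. Theorems \ref{thm-reg} and
\ref{thm-fb} therefore apply to $Q$, with this potential in place of $V$.
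\end{coro}

\begin{proof}
Mollify the continuous function $\KK*\rho$ in time. This gives locally Lipschitz
potentials $V^n$, which converge uniformly to $V-\KK*\rho$, with $\nabla V^n$
locally bounded uniformly in $n$. Let $Q^n$ be the optimal measure for $V^n$ with
the endpoint marginals of $Q$. Then $H(Q^n|R)$ is bounded and $Q^n\to Q$.

Let $u^n,\rho^n$ be given by Theorem \ref{thm-reg}, and set
$E_n(t):=\frac12\int|\nabla u^n|^2\rho^n$. By Lemma \ref{lem-pen}(ii),
$\int_0^TE_n\le C$. Equations \eqref{sys}, \eqref{fp} and Bochner's formula give
\[
\frac d{dt}\Big(E_n-\int F(\rho^n)\Big)
=\frac12\int\rho^n|D^2u^n|^2+\frac12\int f'(\rho^n)|\nabla\rho^n|^2
-\int\rho^n\nabla V^n\cdot\nabla u^n.
\]
The pressure does not appear, because it multiplies
$\dive(\rho^n\nabla u^n)=\partial_t\rho^n-\frac12\Delta\rho^n$, which vanishes a.e.
on $\{\rho^n=M\}$. Locally in time, the right-hand side is at least $-E_n-C$. Hence
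$E_n(t)\le E_n(t')+C$ for $t<t'$, and averaging in $t'$ shows that $E_n$ is locally
bounded, uniformly in $n$. By \eqref{fp},
\[
|\partial_t(\KK*\rho^n)|\le\tfrac12\|\Delta\KK\|_\infty+\|\nabla\KK\|_\infty\sqrt{2E_n},
\]
and this bound passes to the limit.
\end{proof}

\begin{rem}[Optimality]\label{rem-ex}
Let $F=0$, let $w\in C^{1,1}(\T)$ be nonnegative and not identically zero, and put
$M:=1/\int e^{-w}$. Suppose that
\[
-\tfrac14\Delta w+\tfrac18|\nabla w|^2=V+p,\qquad p\ge0,\quad pw=0.
\]
Then $u=-v=w/2$ solves \eqref{sys}. The measure
$Me^{v(X_0)-u(X_T)}e^{-\int_0^T(V+p)(X_t)dt}R$ has marginals $Me^{-w}$, and it is
optimal by the comparison used for \eqref{comp}.

Take first $w=(|x|^2-r^2)_+^2$ near a small closed ball $\overline{B_r}$, and $w$
smooth and positive elsewhere. Outside the ball, the equation with $p=0$ defines
$V$, and $V=-2r^2$ on $\partial B_r$. Extend $V$ inside as a smooth negative
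function, and put $p=-V$ there. All free boundary points are regular, and both $p$
and $D^2\rho$ are discontinuous. So, even for smooth $V$, boundedness of $p$ and
$D^2\rho$ in Theorem \ref{thm-reg} cannot be improved to continuity.

Next, let $E\subsetneq\T$ be any nonempty closed set, and let $w\ge0$ be a smooth
function which vanishes exactly on $E$, to infinite order. With $p=0$, the
potential $V$ is smooth and the saturated set is $E$. Hence no regularity of the
free boundary holds in general at degenerate points.
\end{rem}

\end{document}
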